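# Existence and nonexistence of locally optimal controls for a nonconvex elliptic boundary control problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Second order conditions for the control of semilinear elliptic equations are well developed; see the survey [7]. An early contribution is due to Casas, Tröltzsch and Unger [8], who treat a boundary condition $\partial w/\partial n=b(w,u)$ and a boundary cost $\psi(w,u)$, both nonlinear in a bounded scalar control $u$. Their condition yields local optimality in $L_\infty(\Gamma)$. For general $b$ and $\psi$ the infimum need not be attained, and the control to be tested is taken as given. We ask whether a locally optimal control exists at all.

The existence theory for nonconvex problems does not answer this. One part of it gives hypotheses under which the infimum is attained; see Neustadt [16], Raymond [18], Balder [3], Lou [13], and also [10]. Another part perturbs the functional, as in Ekeland [11] and Ioffe and Zaslavski [12]. A third admits generalized solutions, as in Warga [19] and Avakov and Magaril-Il'yaev [2]. Closest to our question is the one-dimensional double-well energy of Ball et al. [4], which has many weak local minimizers but no global one. We know of no general existence theorem of this kind.

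The answer depends on the points where minimizers of the Hamiltonian $H=\psi+yb$ merge. We call them critical pairs.

- Suppose that at every critical pair the minimizer is unique and $b_uH_{uw}<0$. Then there is a minimizing sequence of locally optimal controls, all with the same $L_\infty$-radius (Theorem 1). In particular, this holds if the quadratic control cost in [8, (A4)] is replaced by any real analytic function of $u$.
- Let $n\ge3$, and let the domain and the data be smooth. For generic $b$ and $\psi$, the sign condition is necessary and sufficient for the following property: for all source terms, there are locally optimal controls satisfying the minimum principle up to any prescribed error (Theorem 3).
- For every $n\ge3$ there is a problem of the form considered in [8], with polynomial data, that has no locally optimal control. This persists under small smooth perturbations (Example 1).

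Under a strict Legendre condition at the minimizers of $H$, we also show that the sufficient condition of [8] holds at a nearly optimal control for a dense set of linear cost terms (Theorem 4).

## 2 Formulation of the optimal control problem

We minimize

$$F(u)=\int_\Omega(\varphi(w)+gw)\,dx+\int_\Gamma\psi(w,u)\,dS\tag{1}$$

subject to

$$-\Delta w+w=f\ \text{ in }\Omega,\qquad \frac{\partial w}{\partial n}=b(w,u)\ \text{ on }\Gamma,\tag{2}$$

$$u\in\mathcal U^{ad}=\{u\in L_\infty(\Gamma)\mid u(x)\in U=[u_a,u_b]\text{ a.e.}\},\qquad u_a<u_b.\tag{3}$$

The following assumptions hold throughout.

**(A1)** The functions $\varphi,\psi,b$ are of class $C^2$, $b_w\le0$, and $f,g\in L_\infty(\Omega)$.

**(A2)** $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$.

For $f=g=0$ this is the problem of [8]. The global Lipschitz conditions imposed there can be arranged by truncation, since the states are uniformly bounded.

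Fix $s>n$. For measurable $c$ with $0\le c\le c_0$, the weak solution of

$$-\Delta h+h=k_1,\qquad \frac{\partial h}{\partial n}+ch=k_2\tag{4}$$

satisfies, for some $\alpha>0$,

$$\|h\|_{W_2^1(\Omega)}+\|h\|_{C^{0,\alpha}(\overline\Omega)}\le C\big(\|k_1\|_{L_s(\Omega)}+\|k_2\|_{L_s(\Gamma)}\big);\tag{5}$$

see [17]. Nonnegative data give $h\ge0$. By comparison with the case $c=0$, the bound for $\sup|h|$ is independent of $c_0$.

Let $\mathcal R$ be the set of relaxed controls, that is, measurable families $\nu=(\nu_x)_{x\in\Gamma}$ of probability measures on $U$, with the weak* topology of $L_1(\Gamma;C(U))^*$. It is compact and metrizable. The ordinary controls, identified with families of Dirac measures, are dense in it. If ordinary controls converge in $\mathcal R$ to an ordinary control, then they converge in $L_1$; see [19].

We write $k(\cdot,\nu)=\int_Uk(\cdot,t)\,d\nu_x(t)$, also for signed measures. With this convention, (1) and (2) define $F(\nu)$ and, by monotonicity, a unique and uniformly bounded state $w_\nu$. For $z\in\mathcal R$ we put

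$$F_z(\nu)=F(\nu)+\tfrac12\|w_\nu-w_z\|_{L_2(\Omega)}^2.\tag{6}$$

The Hamiltonian is $H(p,t)=\psi(w,t)+y\,b(w,t)$, where $p=(w,y)$. The adjoint state for $F_z$ solves

$$-\Delta y+y=\varphi'(w_\nu)+g+w_\nu-w_z,\qquad \frac{\partial y}{\partial n}=H_w(w_\nu,y,\nu).\tag{7}$$

We set $p_{\nu,z}=(w_\nu,y)$ and $p_\nu=p_{\nu,\nu}$. Thus $p_\nu$ consists of the state and the usual adjoint state. By (5) and passage to the limit in the equations, $F_z(\nu)$ and $p_{\nu,z}\in C(\overline\Omega)^2$ depend continuously on $(\nu,z)$. In particular,

$$m:=\inf_{\mathcal U^{ad}}F=\min_{\mathcal R}F.$$

**Definition 1** *A control $u_0\in\mathcal U^{ad}$ is locally optimal, with radius $\rho>0$, if $F(u)\ge F(u_0)$ for all $u\in\mathcal U^{ad}$ with $\|u-u_0\|_{L_\infty(\Gamma)}\le\rho$. It satisfies the $\eta$-minimum principle if*

$$H(p_{u_0}(x),u_0(x))\le\min_{t\in U}H(p_{u_0}(x),t)+\eta\quad\text{a.e. on }\Gamma.\tag{8}$$

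We abbreviate $|h|_0^2=\|h\|_{L_2(\Omega)}^2+\|h\|_{L_2(\Gamma)}^2$.

**Lemma 1** *Let $\nu,\mu,z\in\mathcal R$, $p=p_{\nu,z}$ and $h=w_\mu-w_\nu$. Then*

$$F_z(\mu)-F_z(\nu)=\int_\Gamma\big(H(p,\mu-\nu)+H_w(p,\mu-\nu)h\big)\,dS+O(|h|_0^2).\tag{9}$$

*If $\mu=\nu$ outside $E\subset\Gamma$, then*

$$F_z(\mu)-F_z(\nu)=\int_EH(p,\mu-\nu)\,dS+O(|E|^{1+1/s}).\tag{10}$$

**Proof:** Put $\Phi(w)=\varphi(w)+gw+\frac12(w-w_z)^2$. Test the difference of the state equations with $y$, and (7) with $h$. This shows that $F_z(\mu)-F_z(\nu)$ equals

$$\int_\Omega\big(\Phi(w_\mu)-\Phi(w_\nu)-\Phi'(w_\nu)h\big)dx+\int_\Gamma\big(H(w_\mu,y,\mu)-H(p,\nu)-H_w(p,\nu)h\big)dS.$$

Taylor's formula in $w$ gives (9). The function $h$ solves (4) with

$$k_1=0,\qquad k_2=b(w_\nu,\mu-\nu),\qquad c=-\int_0^1b_w(w_\nu+\theta h,\mu)\,d\theta.\tag{11}$$

If $\mu=\nu$ outside $E$, then $\sup|h|\le C|E|^{1/s}$. Testing with $h$ gives $|h|_0^2\le C|E|\sup|h|$, and (10) follows. $\Box$

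Letting $|E|\to0$ in (10), we obtain the usual consequence.

**Corollary 1** *Let $t\in U$, $\eta\ge0$, and let $A\subset\Gamma$ be measurable. Suppose that replacing $\nu_x$ by $\delta_t$ on any measurable $E\subset A$ lowers $F_z$ by at most $\eta|E|$. Then $H(p_{\nu,z},\nu)\le H(p_{\nu,z},t)+\eta$ a.e. on $A$.*

We always apply this to a countable dense set of values $t$ and extend by continuity.

## 3 Motivation of an existence condition

Consider $f=g=0$, $b=u$, $\varphi=w^2$, $\psi=(u^2-1)^2$ and $U=[-2,2]$. The infimum is zero and is not attained. Here $H_w=0$ and the remainder in (9) is nonnegative, so a control satisfying (8) with $\eta=0$ would be a global solution. By Corollary 1, no control is locally optimal in an $L_s$-norm with $s<\infty$.

Now prescribe $u\ge3/4$ on a set $E$ and $u\le-3/4$ on its complement. The restricted problem is strictly convex. If the two sets are finely and evenly mixed, its solution has small cost, so $y$ is uniformly small and $u$ is close to $\pm1$. The added constraints are then inactive, and $u$ is locally optimal in $L_\infty(\Gamma)$.

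Two difficulties arise in general. First, the relaxed problem may have a continuum of solutions. The solution of the restricted problem can drift along it until a prescribed well of $H$ disappears. Second, wells may merge, as in $t^4+\alpha t^2+\beta t$ at $\alpha=\beta=0$. An $L_\infty$-neighbourhood then fails to separate them. Only the second difficulty turns out to be an obstruction.

For $q\in\mathbb R^2$, let $M(q)$ be the set of global minimizers of $H(q,\cdot)$ on $U$.

**Definition 2** *A point $t\in M(q)$ is regular if some compact interval $I\subset U$ is a neighbourhood of $t$ in $U$ on which $H(p,\cdot)$ has exactly one minimizer for every $p$ near $q$. Otherwise $(q,t)$ is a critical pair.*

If $H_u(q,t)\ne0$ or $H_{uu}(q,t)>0$, then $t$ is regular. Hence $H_u=H_{uu}=0$ at every critical pair. Our condition is needed only on the compact set

$$P=\{p_\nu(x)\mid x\in\Gamma,\ \nu\in\mathcal R,\ F(\nu)=m\}.$$

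**(A3)** At every critical pair $(q,t)$ with $q\in P$, we have $M(q)=\{t\}$ and $b_uH_{uw}<0$.

No sign is required at regular minimizers, however many there are. As the example shows, (A3) does not imply that the infimum is attained.

## 4 Existence of locally optimal controls

We first show that the sign in (A3) excludes mixing. The idea that a $W_2^1$-norm dominates the second variation at small scales is taken from Mazari and Privat [14].

**Lemma 2** *Let $Q\subset\Gamma$ be measurable and $I\subset U$ a compact interval. Suppose that $\nu_x(I)=1$ on $Q$, and that $\nu$ minimizes $F_z$ among the relaxed controls which have this property and equal $\nu$ outside $Q$. If $b_uH_{uw}<0$ on $\{p_{\nu,z}(x)\}\times I$ for all $x\in Q$, then $\nu_x$ is a Dirac measure a.e. on $Q$.*

**Proof:** Write $p=p_{\nu,z}$. Let $\bar t(x)$ be the mean of $\nu_x$, and put $d\omega_x=(t-\bar t(x))\,d\nu_x$. By Corollary 1, $H(p(x),\cdot)$ is constant on the support of $\nu_x$, so $H(p,\omega)=0$ on $Q$.

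Set $\beta=b(w_\nu,\omega)$ and $\alpha=H_w(p,\omega)$. On $I$, the functions $b$ and $H_w$ are strictly monotone in opposite directions. Thus $\alpha\beta<0$ wherever $\nu_x$ is not a Dirac measure. If the assertion fails, there are $\delta>0$ and $E\subset Q$ of positive measure on which $|\beta|\ge\delta$ and $\alpha/\beta\le-\delta$. Choose $x_0$ such that all the sets $E_j=\{x\in E:|x-x_0|<1/j\}$ have positive measure.

For small $\lambda>0$, the control $\mu=\nu+\lambda1_{E_j}\omega/\beta$ is a competitor. By (11), $(w_\mu-w_\nu)/\lambda$ converges uniformly, as $\lambda\to0$, to the solution $h_j\ge0$ of (4) with $k_1=0$, $k_2=1_{E_j}$ and $c=-b_w(w_\nu,\nu)$. Dividing (9) by $\lambda^2$, we get

$$\delta\|h_j\|_{W_2^1(\Omega)}^2\le\delta\int_{E_j}h_j\,dS\le-\int_{E_j}\frac\alpha\beta h_j\,dS\le C|h_j|_0^2.\tag{12}$$

Any weak limit of $h_j/\|h_j\|_{W_2^1(\Omega)}$ solves the homogeneous equation for all test functions vanishing near $x_0$. These are dense in $W_2^1(\Omega)$ because $n\ge2$, so the limit is zero. Compactness of the embedding and of the trace gives $|h_j|_0/\|h_j\|_{W_2^1(\Omega)}\to0$, contrary to (12). $\Box$

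Assume (A3). To each $q\in P$ we attach a *chart*. It consists of a closed disc $B$ centred at $q$ and finitely many disjoint compact intervals $I_i\subset U$ with the following properties, for some $\kappa,\rho>0$.

**(C1)** If $p\in B$ and $H(p,t)\le\min_UH(p,\cdot)+\kappa$, then $U\cap[t-\rho,t+\rho]$ lies in one of the $I_i$.

**(C2)** The chart is of one of two types. In a *regular* chart, $H(p,\cdot)$ has a unique minimizer $\tau_i(p)$ on $I_i$ for all $p\in B$ and all $i$. In a *critical* chart there is only one interval, and $b_uH_{uw}<0$ on $B\times I_1$.

Such a chart exists. Regular points are isolated in $M(q)$, so (A3) makes $M(q)$ finite. We take small neighbourhoods $I_i$ of its points in $U$, and then take $B$, $\kappa$ and $\rho$ small. The functions $\tau_i$ are continuous, by uniqueness.

Select finitely many charts, and $r>0$, such that every closed disc of radius $4r$ centred in $P$ lies in one of their discs. We use common values of $\kappa$ and $\rho$. Let $N$ bound the number of intervals in a chart, and let $d>0$ be a lower bound for the distance between different intervals of the same chart. By compactness of $\mathcal R$, we can decrease $\rho$ so that

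$$\|u-u'\|_{L_\infty(\Gamma)}\le\rho\quad\Longrightarrow\quad\|p_u-p_{u'}\|_{C(\Gamma)}\le r.\tag{13}$$

The functions $p_{\nu,z}$ are equicontinuous. We can therefore divide $\Gamma$ into finitely many measurable *cells* such that, for every $p=p_{\nu,z}$ and all $x,x'$ in the same cell,

$$|p(x)-p(x')|\le r,\qquad|\tau_i(p(x))-\tau_i(p(x'))|<d.\tag{14}$$

The second inequality refers to any regular chart whose disc contains both points.

Suppose that a chart is assigned to each cell, and write $B(x)$ and $I_i(x)$ accordingly. If a control $z$ takes its values in these intervals, let $T(z)$ be the compact set of all $\nu\in\mathcal R$ for which $\nu_x$ is concentrated on the interval containing $z(x)$.

**Lemma 3** *Fix an assignment of charts. Let $z_j\in\mathcal U^{ad}$ take values in its intervals, and let $B(x)$ contain the disc of radius $r$ about $p_{z_j}(x)$ for all $x$. If $\nu_j\in T(z_j)$, $F(z_j)\to m$ and $F_{z_j}(\nu_j)\to m$, then $\|p_{\nu_j,z_j}-p_{z_j}\|_{C(\Gamma)}\to0$.*

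**Proof:** We may assume $z_j\to\mu$ and $\nu_j\to\nu$, and it suffices to prove $\mu=\nu$. Both limits are optimal and have the same state. Both are concentrated on $\bigcup_iI_i(x)$. Since the intervals are disjoint and compact, $\mu_x(I_i(x))=\nu_x(I_i(x))$.

The control $\mu^\lambda=(1-\lambda)\mu+\lambda\nu$ has the same state and is also optimal. For small $\lambda>0$ we have $p_{\mu^\lambda}(x)\in B(x)$ for all $x$. The restriction of $\mu^\lambda_x$ to each $I_i(x)$ is then concentrated at one point. This follows from Corollary 1 in a regular chart and from Lemma 2 in a critical one. Hence $\mu_x=\nu_x$ a.e. $\Box$

We now construct a descent sequence in which changes of well are paid for by a decrease of $F$, much as dissipation is in rate-independent evolution [15]. This will force strong compactness.

**Theorem 1** *Under (A1)–(A3) there is $\rho>0$ with the following property. For every $\eta>0$ there is a control $u_0$ which is locally optimal with radius $\rho$, satisfies $F(u_0)\le m+\eta$, and satisfies the $\eta$-minimum principle.*

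**Proof:** There are only finitely many assignments of charts. By compactness and Lemma 3, there is $\varepsilon>0$ such that:

- $F(u)\le m+\varepsilon$ implies $\operatorname{dist}(p_u(x),P)\le r$ on $\Gamma$;
- if $z$ and $\nu\in T(z)$ are as in Lemma 3 and $F_z(\nu)\le F(z)\le m+\varepsilon$, then $p_{\nu,z}(x)\in B(x)$ on $\Gamma$.

We may assume $\eta\le\min(\varepsilon,\kappa)$.

The metric $|\{u\ne v\}|$ is complete on $\mathcal U^{ad}$, and $F$ is continuous for it. Ekeland's principle [11] and Corollary 1 associate with each $v\in\mathcal U^{ad}$ a control $u$ satisfying the $\eta$-minimum principle and

$$F(u)+\eta|\{u\ne v\}|\le F(v).$$

We call $u$ a correction of $v$. Let $u_1$ be a correction of a control of cost at most $m+\eta$.

*Step 1: The sequence.* Suppose $u_k$ is given. By (14), we can assign charts to the cells so that $B(x)$ contains the disc of radius $2r$ about $p_{u_k}(x)$. By (C1), $u_k(x)$ lies in one of the assigned intervals. Its index is the *label* $\ell_k(x)\in\{1,\dots,N\}$.

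Choose an admissible $z_k$ with $\|z_k-u_k\|_{L_\infty(\Gamma)}\le\rho$ and $F(z_k)\le F(u_k)$ that minimizes $F$ on this ball up to an error $1/k$. Let $v_k$ minimize $F_{z_k}$ on $T(z_k)=T(u_k)$, and put $p_k=p_{v_k,z_k}$. By (13) and the choice of $\varepsilon$, we have $p_k(x)\in B(x)$.

The control $v_k$ is ordinary. On cells with a critical chart this is Lemma 2. On the other cells, Corollary 1 gives

$$v_k(x)=\tau_{\ell_k(x)}(p_k(x)).\tag{15}$$

Let $u_{k+1}$ be a correction of $v_k$, and set $E_k=\{u_{k+1}\ne v_k\}$. Then

$$F(u_{k+1})+\eta|E_k|\le F(v_k)\le F(z_k)\le F(u_k),\qquad\text{so}\quad\sum_k|E_k|<\infty.\tag{16}$$

*Step 2: Compactness in critical charts.* Fix a cell $Q$, and let $K$ be the set of indices at which its chart is critical. We claim that $\{v_k:k\in K\}$ is relatively compact in $L_1(Q)$.

Along a subsequence the chart is fixed, $v_k\to\nu$ and $z_k\to z$. Let $\mu$ be a competitor for $\nu$ as in Lemma 2. The control equal to $\mu$ on $Q$ and to $v_k$ elsewhere belongs to $T(z_k)$ and converges to $\mu$. Thus $F_z(\nu)\le F_z(\mu)$. Since $B$ is closed, Lemma 2 shows that $\nu$ is ordinary on $Q$. This proves the claim.

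By (16), the same compactness holds for $u_{k+1}$, $k\in K$. In a fixed chart, values with different labels are at least $d$ apart. Hence $\{\ell_{k+1}:k\in K\}$ has compact closure $\mathcal C$ in $L_1(Q)$.

*Step 3: Compactness of all labels.* Let $k\notin K$. If $x,x'\in Q\setminus E_k$ have the same label $\ell_k$, then, outside a null set, (14) and (15) give $|u_{k+1}(x)-u_{k+1}(x')|<d$. They therefore have the same label $\ell_{k+1}$. Consequently

$$\ell_{k+1}=\pi_k\circ\ell_k\quad\text{a.e. on }Q\setminus E_k$$

for some map $\pi_k$ of $\{1,\dots,N\}$ into itself.

Fix $j$ and let $k\ge j$. Iterate this identity backwards until we reach either $\ell_j$ or an element of $\mathcal C$. It follows that, outside $\bigcup_{i\ge j}E_i$, the function $\ell_k$ agrees on $Q$ with an element of

$$\big\{\pi\circ\ell\ \big|\ \ell\in\mathcal C\cup\{\ell_j\},\ \pi:\{1,\dots,N\}\to\{1,\dots,N\}\big\}.$$

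This set is compact in $L_1(Q)$, and the measure of the exceptional set tends to zero as $j\to\infty$. Thus $(\ell_k)$ is totally bounded in $L_1(Q)$.

*Step 4: The limit.* Choose a subsequence along which the assignment is fixed, $\ell_k$ converges in $L_1(\Gamma)$, and $p_k$ converges uniformly. By (15) and Step 2, a further subsequence of $v_k$ converges in $L_1(\Gamma)$ to some $u_0$. By (16), $u_{k+1}$ has the same limit. Hence $u_0$ satisfies (8), and $F(u_0)=\inf_kF(u_k)\le m+\eta$.

Let $u$ be admissible with $\|u-u_0\|_{L_\infty(\Gamma)}\le\rho$. The pointwise projection $\tilde u_k$ of $u_{k+1}+u-u_0$ onto $U$ lies within $\rho$ of $u_{k+1}$, and it converges to $u$ in $L_1(\Gamma)$. Therefore

$$F(\tilde u_k)\ge F(z_{k+1})-\frac1{k+1}\ge F(u_0)-\frac1{k+1},$$

and $F(u)\ge F(u_0)$ follows. $\Box$

**Corollary 2** *Let (A1) and (A2) hold with*

$$b=b_1(w)+b_2(w)u,\qquad\psi=\psi_1(w)+\psi_2(w)u+\gamma(u),$$

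*where $\gamma$ is real analytic in a neighbourhood of $U$. Then the conclusion of Theorem 1 holds.*

**Proof:** If $\gamma$ is affine, the mean of an optimal relaxed control is a global solution. Otherwise, let $t\in M(q)$ with $H_u(q,t)=0$. The first nonzero term in the Taylor series of $H(q,\cdot)-H(q,t)$ shows that $\gamma''>0$ in a punctured neighbourhood of $t$ in $U$. Since $H_{uu}=\gamma''$ for every $p$, the point $t$ is regular. Thus there are no critical pairs. $\Box$

## 5 Nonexistence of locally optimal controls

In this section we also assume:

**(A4)** The boundary $\Gamma$ and the functions $\varphi,\psi,b$ are of class $C^\infty$.

States and adjoint states then belong to $W_s^1(\Omega)$ for every $s<\infty$.

**Definition 3** *A pair $(q,t)$ with $M(q)=\{t\}$ and $H_u=H_{uu}=0$ is a cusp if the following hold at $(q,t)$:*

- *$b_uH_{uw}\ne0$;*
- *the map $p\mapsto(H_u,H_{uu})(p,t)$ has an invertible derivative;*
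- *$H_{uuuu}\ne0$ if $t$ is interior to $U$, and $H_{uuu}\ne0$ if $t$ is an endpoint.*

**Remark:** Generically, all critical pairs are cusps. More precisely, replace $b$ by $b+cu$ and $\psi$ by $\psi+P_1(u)+wP_2(u)$, with polynomials of degree at most six. Then the assertion holds for almost every choice of $c$ and of the coefficients.

Indeed, a critical pair solves $H_u=H_{uu}=0$, and also $H_{uuu}=0$ if $t$ is interior. These are as many equations as unknowns. If it is not a cusp, one more equation holds: $b_u=0$, or $H_{uw}=0$, or $H_{uuw}=b_{uu}H_{uw}/b_u$, or the last derivative in Definition 3 vanishes, or $H(q,t')=H(q,t)$ at a second minimizer. An interior $t'$ adds one unknown and the equation $H_u(q,t')=0$. By Hermite interpolation, each system is a submersion with respect to the coefficients. Its solution manifold has lower dimension than the coefficient space, and so projects onto a null set.

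**Definition 4** *We call $q'$ a double point if $M(q')$ consists of two points $t_-<t_+$, each of which either has $H_u\ne0$ or is interior with $H_{uu}>0$, and if the increments of $b$ and $H_w$ between $t_-$ and $t_+$ have positive product.*

**Lemma 4** *If $(q,t)$ is a cusp with $b_uH_{uw}>0$, then $q$ is a limit of double points.*

**Proof:** Translate so that $t=0$, and use $(\beta,\alpha)=(H_u,H_{uu})(p,0)$ as coordinates near $q$. For $p$ near $q$, the set $M(p)$ lies in a small interval $I$ on which $b_uH_{uw}$ and the last derivative in Definition 3 keep their signs. The condition on the increments is then automatic.

Suppose that $0$ is interior, so that $H_{uuu}(q,0)=0$ and $H_{uuuu}>0$. For $\alpha=0$ and $\tau\in I$,

$$H(p,\tau)-H(p,0)\ge\beta\tau-C|\beta||\tau|^3.$$

If $I$ is small and $\beta\neq0$, all minimizers therefore have the sign of $-\beta$. Fix a small $\beta_0>0$. At $\beta=\pm\beta_0$, this remains true for small $\alpha<0$. On the segment joining these two points, $0$ is never a minimizer, because $\alpha<0$. By connectedness, some point of the segment has minimizers of both signs. There $H_u$ has a third zero between them. It has at most three zeros in $I$, counted with multiplicity, so we have found a double point.

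Suppose next that $0=u_a$, so that $H_{uuu}>0$; the other endpoint is symmetric. Fix a small $\beta_0>0$. For small $\alpha<0$, we have $H_u>0$ on $I$ at $(\beta_0,\alpha)$, so $0\in M$ there. At $(0,\alpha)$ we have $0\notin M$. Let $\beta_1>0$ be the least $\beta\ge0$ for which $0\in M$. As $\beta\uparrow\beta_1$, the minimizers stay away from $0$, since $H_u>0$ nearby. Thus $(\beta_1,\alpha)$ has a second, interior minimizer. The function $H_u$ vanishes at it and at an intermediate point, and has at most two zeros in $I$, counted with multiplicity. This is again a double point. $\Box$

On a small open disc $B$ about a double point $q'$, the implicit function theorem gives smooth functions $t_\pm$, constant at endpoints of $U$, with $M(p)\subset\{t_-(p),t_+(p)\}$. Put

$$H^\pm(p)=H(p,t_\pm(p)),\qquad\sigma=H^+-H^-.$$

Then $\sigma(q')=0$, and $\nabla H^\pm=(H_w,b)$ evaluated at $t_\pm(p)$. We may therefore assume $\sigma_w\sigma_y>0$ on $B$.

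The next lemma says that a control cannot switch between these two wells. It is related to the separation of phases proved by Allen, Lindgren and Petrosyan [1] for the two-phase thin obstacle problem. Our proof adapts the $W_2^2$-regularity of Brezis [5] for monotone boundary conditions.

**Lemma 5** *Let $u\in\mathcal U^{ad}$, $p=p_u$ and $G=\{x\in\Gamma:p(x)\in B\}$. Suppose that $u(x)\in M(p(x))$ a.e. on $G$. Then the indicator $\chi$ of $\{u=t_+(p)\}$ has a locally constant representative on $G$, and*

$$(1-2\chi)\,\sigma(p)\ge0\quad\text{on }G.\tag{17}$$

**Proof:** Minimality gives (17) a.e. The boundary conditions on $G$ read

$$\frac{\partial w}{\partial n}=H_y^-+\chi\sigma_y,\qquad\frac{\partial y}{\partial n}=H_w^-+\chi\sigma_w.$$

Put $k=(2\sigma_w\sigma_y)^{-1}>0$ and $S=k\sigma$, and consider $V=S(p)$ in $\Omega$ near a point of $G$. Since $\chi\sigma=\min(\sigma,0)$, the chain rule gives

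$$\frac{\partial V}{\partial n}=\chi+\Theta(p),\qquad\Theta=S_wH_y^-+S_yH_w^-+\min(\sigma,0)(k_w\sigma_y+k_y\sigma_w).$$

In weak form, this follows by testing (2) with $S_w(p)\xi$ and (7) with $S_y(p)\xi$. We have $\Delta V\in L_2$, because $\nabla p\in L_4$ and $\Delta p$ is bounded. Moreover $\theta=\Theta(p)\in W_2^1$, because $\Theta$ is locally Lipschitz.

Flatten the boundary so that its surface measure becomes $dx'$. This can be arranged by replacing one tangential coordinate by a primitive of the density. We obtain

$$\int_{x_n>0}A\nabla V\cdot\nabla\xi\,dx=\int_{x_n>0}\big(f_1\xi-\partial_{x_n}(\theta\xi)\big)dx+\int_{x_n=0}\chi\xi\,dx',\tag{18}$$

with $f_1\in L_2$ and a smooth positive definite matrix $A$. Let $D_h$ be a tangential difference quotient and $\zeta$ a cutoff function, and insert $\xi=-D_{-h}(\zeta^2D_hV)$. By (17), the last term is

$$\int\zeta^2\,D_h\chi\,D_hV\,dx'\le0.$$

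The other terms are estimated as usual and give

$$\|\zeta\nabla D_hV\|_{L_2}^2\le C\big(1+\|\zeta\nabla D_hV\|_{L_2}\big).$$

Using the equation for the remaining second derivative, we find $V\in W_2^2$ locally up to the boundary. The trace theorem yields $\chi\in W_2^{1/2}$ locally. On small balls, therefore,

$$\iint\frac{|\chi(x')-\chi(x'')|}{|x'-x''|^{n}}\,dx'dx''<\infty.$$

A function on a ball in $\mathbb R^{n-1}$ with this property is constant [6]. Inequality (17) now holds everywhere on $G$ by continuity. $\Box$

We say that $p\in C(\Gamma)^2$ *surrounds* $q$ if there is a continuous map $\iota$ of the closed unit disc $D\subset\mathbb R^2$ into $\Gamma$ such that $p\circ\iota|_{\partial D}$ avoids $q$ and has nonzero winding number about it.

**Theorem 2** *Assume (A1), (A2) and (A4). Let $(q,t)$ be a cusp with $b_uH_{uw}>0$, and put*

$$\eta_0=\inf\{H(q,t')-H(q,t)\mid t'\ne t\text{ is a local minimizer of }H(q,\cdot)\text{ on }U\}\in(0,\infty].$$

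*(i) If $p_u$ surrounds $q$ and $u$ satisfies the $\eta$-minimum principle for some $\eta<\eta_0$, then $u$ is not locally optimal. The second hypothesis is automatic when $\eta_0=\infty$.*

*(ii) If $n\ge3$, there is an open set of pairs $(f,g)\in L_\infty(\Omega)^2$, containing smooth pairs, for which $p_u$ surrounds $q$ for every $u\in\mathcal U^{ad}$.*

**Proof:** We have $\eta_0>0$ because $t$ is an isolated zero of $H_u(q,\cdot)$ and the only global minimizer.

(i) Suppose that $u$ is locally optimal with radius $\rho$, and write $p=p_u$. By Corollary 1, outside a null set, $u(x)$ minimizes $H(p(x),\cdot)$ on $U\cap(u(x)-\rho,u(x)+\rho)$.

If $p(x_j)\to q$ along such points, every limit of $u(x_j)$ is a local minimizer of $H(q,\cdot)$ with value at most $H(q,t)+\eta$. It therefore equals $t$. The sets $M(p(x_j))$ also approach $t$, so $u(x_j)\in M(p(x_j))$ for large $j$. Thus $u(x)\in M(p(x))$ for almost all $x$ with $p(x)$ in some neighbourhood of $q$.

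By Lemma 4, choose a double point $q'$ in this neighbourhood about which the winding number is unchanged. Put $e=\nabla\sigma(q')$. Take $B$ so small that Lemma 5 applies, that $B$ misses $p(\iota(\partial D))$, and that $\nabla\sigma\cdot e>0$ on $B$. Let $\zeta$ be a cutoff function with compact support in $B$, equal to one near $q'$. Define

$$p^\lambda=p+\lambda\zeta(p)(1-2\chi)e\ \text{ on }G,\qquad p^\lambda=p\ \text{ elsewhere}.$$

By Lemma 5, this map is continuous. If $p^\lambda(x)=q'$ and $\lambda>0$ is small, then $\zeta(p(x))=1$, and (17) gives

$$0=(1-2\chi(x))\sigma(q')>(1-2\chi(x))\sigma(p(x))\ge0.$$

Hence $p^\lambda\circ\iota$ omits $q'$ on $D$. It equals $p\circ\iota$ on $\partial D$, which contradicts the nonzero winding number.

(ii) Let $p_u^0=(w^0,y^0)$ correspond to $f=g=0$, and fix $R>1+\sup_{u,x}|p^0_u(x)-q|$. Take boundary normal coordinates centred at a point of $\Gamma$, with $x_1,x_2$ tangential. Put

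$$\xi(x)=\frac R\delta\,(x_1,x_2)\,\zeta(|x|/\delta),$$

where $\zeta$ is smooth, $0\le\zeta\le1$, $\zeta=1$ on $[0,1]$ and $\zeta=0$ on $[2,\infty)$. Then $|\xi|\le2R$ and $\partial\xi/\partial n=0$. Set $(f,g)=-\Delta\xi+\xi$, and write $p_u=p_u^0+\xi+(h_1,h_2)$.

The function $h_1$ solves (4) with $k_1=0$ and $k_2=b(w^0+\xi_1,u)-b(w^0,u)$. This datum is bounded and has shrinking support, so $\sup|h_1|\to0$ as $\delta\to0$, uniformly in $u$. The function $h_2$ solves (4) with

$$k_1=\varphi'(w)-\varphi'(w^0),\qquad k_2=H_w(w,y^0+\xi_2,u)-H_w(w^0,y^0,u).$$

These data tend to zero in $L_s$, so also $\sup|h_2|\to0$ uniformly in $u$.

For small $\delta$ and $\iota(\vartheta)=(\delta\vartheta,0)$, we obtain $|p_u(\iota(\vartheta))-q-R\vartheta|\le R-\frac12$ on $\partial D$. The winding number is therefore one. By (5), this persists under small changes of $(f,g)$. $\Box$

Theorems 1 and 2 together give the characterization.

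**Theorem 3** *Let $n\ge3$, and fix $\Omega,U,\varphi,\psi,b$ satisfying (A1), (A2) and (A4). Suppose that every critical pair is a cusp. Then the following are equivalent.*

*(i) $b_uH_{uw}<0$ at every critical pair.*

*(ii) For all $f,g\in L_\infty(\Omega)$ and all $\eta>0$, some locally optimal control satisfies the $\eta$-minimum principle.*

*If, at every critical pair $(q,t)$, the point $t$ is the only local minimizer of $H(q,\cdot)$, then these are also equivalent to:*

*(iii) For all $f,g\in L_\infty(\Omega)$, a locally optimal control exists.*

Nonexistence also occurs without source terms.

**Example 1.** Let $n\ge3$ and $f=g=0$. Let $w^0,y^0$ solve $-\Delta h+h=0$ with $\partial w^0/\partial n=1$ and $\partial y^0/\partial n=w^0$. We first find a domain on which $(w^0,y^0)$ surrounds a point.

In polar coordinates, take $\Omega=\{r<1+\lambda(Y_2+Y_3)\}$, with the spherical harmonics $Y_2=\theta_1\theta_2$ and $Y_3=\theta_1\theta_2\theta_3$. The solutions, pulled back to the unit ball, depend smoothly on $\lambda$. Let $0<\Lambda_0<\Lambda_1<\cdots$ be the Dirichlet-to-Neumann eigenvalues of $-\Delta+1$ on the ball, indexed by degree.

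At $\lambda=0$ we have $w^0=\omega(r)$, with $\omega'(1)=1$ and $\omega(1)=1/\Lambda_0$. Since $\omega'(r)\theta_1$ also solves the differential equation, $\omega''(1)=\Lambda_1$. Differentiating the boundary condition shows that the shape derivative of $w^0$ has Neumann data $-\Lambda_1(Y_2+Y_3)$. On the moving boundary we get, with $a_k=1-\Lambda_1/\Lambda_k>0$,

$$w^0-\frac1{\Lambda_0}=\lambda\sum_{k=2}^3a_kY_k+O(\lambda^2),\qquad y^0-\frac{w^0}{\Lambda_0}=\lambda\sum_{k=2}^3\frac{a_k}{\Lambda_k}Y_k+O(\lambda^2).$$

The second formula follows because $y^0-w^0/\Lambda_0$ has Neumann data $w^0-1/\Lambda_0$. The coefficient matrix is invertible, and $(Y_2,Y_3)$ has rank two somewhere on the sphere. For small $\lambda>0$, the pair $(w^0,y^0)$ therefore surrounds some point $q=(w^*,y^*)$.

On this domain take $U=[-\delta,\delta]$, $\varphi=0$ and

$$b=1+u,\qquad\psi=\tfrac12w^2-y^*u+(w-w^*)(u+u^2)+u^4.\tag{19}$$

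Then $H(q,u)=u^4+\text{const}$. The pair $(q,0)$ is a cusp with $b_uH_{uw}=1$ and $\eta_0=\infty$. As $\delta\to0$, we have $p_u\to(w^0,y^0)$ uniformly in $u$. By Theorem 2, **for small $\delta$ this problem has no locally optimal control.**

The conclusion persists for smooth $\varphi,\psi,b$ that satisfy $b_w\le0$ and are $C^4$-close to these data on a large compact set. Indeed, the system $H_u=H_{uu}=H_{uuu}=0$ has an invertible Jacobian at $(q,0)$, the inequality $H_{uuuu}>0$ persists on $U$, and the winding number is stable.

If $u+u^2$ in (19) is replaced by $-u+u^2$, then $(q,0)$ is the only critical pair and $b_uH_{uw}=-1$ there. Theorem 1 then applies.

**Example 2.** Analyticity in Corollary 2 cannot be replaced by $C^\infty$, in any dimension $n\ge2$.

Take a smooth convex function $\gamma_0$ with $t\gamma_0'(t)>0$ for $t\ne0$. Choose it so that $\gamma_0'$ takes values $\lambda_j\downarrow0$ exactly on nondegenerate intervals $J_j$ tending to $0$. Inside each $J_j$, subtract a bump with exactly two maximum points, both nondegenerate. If the bumps are small enough, the resulting $\gamma$ is smooth, $t\gamma'(t)>0$ for $t\ne0$, and these two points are the global minimizers of $\gamma(t)-\lambda_jt$.

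Use the domain of Example 1 with $Y_3$ omitted, and choose $w^*$ strictly between the extreme values of $w^0$ on $\Gamma$. Put $f=g=0$, $\varphi=0$, $b=1+u$, $\psi=(w-w^*)u+\gamma(u)$ and $U=[-\delta,\delta]$. For small $\delta$ and large $j$, the function $v=w+y-w^*+\lambda_j$ takes both signs on $\Gamma$, whatever the control. At every zero of $v$, the value of $p_u$ is a double point.

Suppose $u$ were locally optimal. As in the proof of Theorem 2, $u\in M(p_u)$ a.e. where $|w+y-w^*|$ is small. For large $j$, Lemma 5 shows that $\chi$ is locally constant near $\{v=0\}$, with $\chi=1$ where $v<0$ and $\chi=0$ where $v>0$. It extends to a locally constant function on $\Gamma$ taking both values. This is impossible, since $\Gamma$ is connected.

## 6 Remarks

We return to the sufficient condition of [8]. At a stationary control $u_0$, its set of positivity is $\Gamma_\varepsilon=\{|H_u(p_{u_0},u_0)|\ge\varepsilon\}$. With $h$ the linearized state in the direction $v$,

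$$F''(u_0)[v,v]=\int_\Omega\varphi''h^2\,dx+\int_\Gamma\big(H_{ww}h^2+2H_{uw}hv+H_{uu}v^2\big)dS.$$

Condition (26) of [8] is equivalent to the existence of $\varepsilon,\delta>0$ such that

$$F''(u_0)[v,v]\ge\delta\|v\|_{L_2(\Gamma)}^2\quad\text{if }u_0+v\in\mathcal U^{ad}\text{ and }v=0\text{ on }\Gamma_\varepsilon.\tag{20}$$

We drop (A4) and strengthen (A3) as follows.

**(A5)** For all $q\in\mathbb R^2$ and $t\in M(q)$, we have $H_u(q,t)\ne0$ or $H_{uu}(q,t)>0$.

**Theorem 4** *Assume (A1), (A2) and (A5). Let $\eta>0$ and $X=W_2^k(\Omega)$ with $k>n/2$. For a dense set of $g\in X$, there is a locally optimal control $u_0$ which satisfies (20) and $F(u_0)\le m+\eta$.*

**Proof:** We write $F^g$ to show the dependence on $g$. For nonempty compact $T\subset\mathcal R$, the function $V(g)=\min_TF^g$ is Lipschitz on the Hilbert space $X$. By the density theorem for proximal subgradients [9], for a dense set of $g$ there are $L\in X^*$ and $C$ such that

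$$V(g+e)\ge V(g)+L(e)-C\|e\|_X^2\quad\text{for small }e.$$

For $\nu\in T$, the left side is at most $F^g(\nu)+\int_\Omega ew_\nu\,dx$. Taking $e$ to be a small multiple of the Riesz representative of $L-w_\nu$ gives, for some $c>0$,

$$F^g(\nu)\ge V(g)+c\|w_\nu-L\|_{X^*}^2\quad\text{for all }\nu\in T.\tag{21}$$

In particular, all minimizers on $T$ have the state $L$.

Applying this to $T=\mathcal R$, we see that it suffices to approximate a function $g$ for which the optimal relaxed state is unique. For this $g$, let $u_j$ be given by Theorem 1 with error $1/j$. Assign charts as in Step 1 of its proof. They are regular, and along a subsequence they do not depend on $j$.

Choose $g_j\to g$ such that (21) holds for $g_j$ and $T(u_j)$, and let $\nu_j$ be a corresponding minimizer. Then $F^g(\nu_j)\to m$, and $w_{\nu_j}-w_{u_j}\to0$ by uniqueness of the optimal state. By Lemma 3 and (5), the state and adjoint state of $\nu_j$ for $g_j$ differ from $p_{u_j}$ by $o(1)$, uniformly.

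For large $j$, the control $\nu_j$ is therefore ordinary and of the form (15). Comparison with $u_j$ shows that it satisfies the minimum principle with error $o(1)$. Fix a large $j$, replace $g$ by $g_j$, and put $u_0=\nu_j$. Its cost is within $\eta$ of the infimum. By (C1), $T(u_j)$ contains the admissible $\rho$-ball about $u_0$, so $u_0$ is locally optimal. By (A5) and compactness, there is $\delta_0>0$ such that $H_{uu}\ge\delta_0$ a.e. outside $\Gamma_{\delta_0}$.

Taylor expansion in (21) gives

$$F''(u_0)[v,v]\ge2c\|h\|_{X^*}^2\tag{22}$$

for admissible directions that vanish where $H_u\ne0$. By truncation, (22) extends to all $v\in L_2(\Gamma)$ that vanish there and have the admissible sign on the active set.

Suppose (20) fails for all $\varepsilon=\delta=1/i$. We obtain directions $v_i$ of unit $L_2$-norm which have the admissible sign, vanish on $\Gamma_{1/i}$, and satisfy $\limsup F''(u_0)[v_i,v_i]\le0$. A subsequence converges weakly to some $v$, to which (22) applies, and $|h_i-h|_0\to0$. Weak lower semicontinuity gives $F''(u_0)[v,v]\le0$, so $h=0$. But then

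$$F''(u_0)[v_i,v_i]=\int_\Gamma H_{uu}v_i^2\,dS+o(1)\ge\delta_0+o(1),$$

a contradiction. $\Box$

Two cases are not decided here. For $n=2$, no map on $\Gamma$ surrounds a point, and we do not know whether a cusp with $b_uH_{uw}>0$ can prevent existence. For $n\ge3$ and $\eta_0<\infty$, Theorem 2 does not exclude locally optimal controls that avoid the cusp by using a higher well of the Hamiltonian.
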